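# Exploration with Typed Offsets in a Bounded Workspace: No Parametric Model and Nearly Linear Dependence on Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In a typed offset MDP, the next state in $\mathbb R^N$ is a known function of the state and action plus a random offset, with one unknown offset law for each of $K$ type-action pairs. Brunskill et al. (2009) proved a polynomial PAC-MDP bound for Gaussian offsets by estimating each law accurately. We show that in a bounded workspace neither Gaussianity nor accurate estimation is needed. Assume known rewards, an approximate planner, accuracy $\varepsilon\le1$, a workspace of radius $D$, and a known scale $\rho$ below which translation barely changes the offset laws. For otherwise arbitrary laws, our agent is $\varepsilon$-optimal on all but
$$\tilde O\left(KdH^3/\varepsilon^2+K^2H^3/\varepsilon\right)$$
steps with high probability, where $d=N\ln(3+2D/\rho)$ and $H$ is the effective horizon. For nonsingular Gaussian offsets, $d$ can be capped at $N^2$ and the second term replaced by $KN^2H^2/\varepsilon$. This version also covers the original unbounded model. Finally, we show that the first term is optimal up to logarithms for $N\lesssim d\lesssim N^2$, even among randomized agents. The lower bound uses a specially chosen known motion, an inverse-polynomial failure probability, and a horizon at least logarithmic in the problem parameters.

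**Keywords:** reinforcement learning, sample complexity of exploration, algorithmic stability

## 1. Introduction

A vehicle often responds to a command in the same way wherever the terrain is the same, so experience in one place can be used in many others. Leffler et al. (2007) formalized this sharing for finite state spaces. Brunskill et al. (2009) extended it to $\mathbb R^N$ by giving each type-action pair a Gaussian offset with unknown mean and covariance. Their algorithm, CORL, belongs to the PAC-MDP line of work (Kearns and Singh, 2002; Kakade, 2003; Strehl et al., 2009): with high probability, it is near-optimal on all but polynomially many steps.

For each of the $K$ pairs, their analysis asks for on the order of
$$\frac{N^8KB_\sigma^4}{(1-\gamma)^8\varepsilon^4\delta\lambda_N^4}$$
samples, where $B_\sigma$ bounds the covariance entries and $\lambda_N$ is the smallest covariance eigenvalue. The purpose of these samples is to estimate the offset law in variational distance. That approach has two limits which a sharper analysis cannot remove. Estimating a Gaussian with unknown covariance takes order $N^2$ samples, and estimating a general smooth density takes exponentially many. The second limit matters, since the traffic data in their experiments were not Gaussian.

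Later work has advanced in three directions. For finite MDPs, cubic dependence on $H=1/(1-\gamma)$ is necessary. It is attained when each action has two possible successors (Lattimore and Hutter, 2012), and in general up to lower-order terms (Zhang, Zhou and Ji, 2021). These results do not share data between states.

For episodic problems with large state spaces, Kakade et al. (2020) treat unknown mean dynamics with isotropic Gaussian noise, and Wang et al. (2024) obtain nearly horizon-free bounds for general model classes through maximum likelihood. The latter bounds pay for the metric entropy of the class, so they meet both limits above.

Closest in spirit are results in which the only unknown is one exogenous noise law (Alharbi et al., 2024). In particular, Pla et al. (2026) obtain $\tilde O(H^3/\varepsilon^2)$ for a finite state space, with only logarithmic dependence on its size, given sampling access to that law. With several laws and no sampling oracle, the agent must reach a type to learn about it. The amount of data it holds for each law then depends on the data themselves.

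We handle this exploration problem without estimating the laws in variational distance. Our results assume known rewards, $\varepsilon\le1$ and an approximate planner.

- In a bounded workspace, we give a PAC-MDP bound that is linear in $N$ up to logarithms. It holds for arbitrary offset densities, given a scale at which they are insensitive to translation (Theorem 1a).
- For Gaussian offsets, we give a bound that covers every instance of the CORL theorem. Its leading term drops from $N^2$ to nearly $N$ when the workspace is bounded and such a scale is known (Theorem 1b).
- For unbounded offset dynamics, the nearly linear bounds hold over any prescribed number $T$ of steps, at the price of a factor $\log T$. This also requires a bound on the mean size of an offset (Corollary 9).
- For inverse-polynomial $\delta$ and at least logarithmic $H$, no agent can improve the leading term by more than logarithms on the class we study, in the range between $N$ and $N^2$ (Theorem 10).

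The main observation is that the optimistic value function changes little when one stored offset is replaced. This lets us apply a stability inequality of Bousquet et al. (2020), in the manner of Klochkov and Zhivotovskiy (2021). We also borrow the union bound over profiles of sample counts from Zhang et al. (2024), monotone variance bonuses from Zhang, Ji and Du (2021), and the total-variance argument from Azar et al. (2013) and Lattimore and Hutter (2012). Our bonus resembles the risk-seeking backup of O'Donoghue (2021).

Section 2 gives the model and algorithm. Section 3 proves the upper bounds, Section 4 proves the lower bound, and Section 5 lists what remains open.

## 2. A Variance-bonus Offset Reinforcement Learner

We first fix the setting and then describe the algorithm, which we call VORL.

### 2.1 Background

The state space is $\mathbb R^N$, the action set $A$ is finite, and $\gamma\in[0,1)$. A known map assigns one of $N_T$ types to each state. The reward $R(s,a)\in[0,1]$ is known. Taking action $a$ in state $s$ leads to
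$$s'=\Gamma(s,a)+X,\qquad X\sim P_j,\qquad j=(\mathrm{type}(s),a),\tag{1}$$
with a fresh offset $X$ at every step. The $K=N_T|A|$ laws $P_j$ are unknown. The *nominal motion* $\Gamma$ is known and satisfies $\|\Gamma(s,a)\|_\infty\le D$, where $D\le\infty$. The reward, the type map and $\Gamma$ need only be Borel measurable.

The model of Brunskill et al. (2009) has $\Gamma(s,a)=s$, $D=\infty$ and nonsingular Gaussian $P_j$. For a bounded workspace, take $\Gamma(s,a)=s$ inside it and use any known rule outside, such as projection or a return to the start.

Put
$$H=\frac1{1-\gamma},\qquad \eta=\frac\varepsilon H,\qquad \lambda=\frac{\eta}{160},\qquad \omega=\frac\lambda H.$$
We normalize rewards to $r=(1-\gamma)R$. All values, including the optimal value $V^*$, then lie in $[0,1]$, and accuracy $\varepsilon$ in the original units becomes $\eta$.

A number $\rho>0$ is a *resolution* if, for every $j$ and every $\|u\|_\infty\le\rho$, the variational distance between $P_j$ and its translate by $u$ is at most $\omega$. Any finite collection of densities has a resolution, because translation is continuous in $L^1$. Suppose, for example, that each offset is an arbitrary random vector plus an independent Gaussian with covariance at least $\sigma^2I$. Then $\rho=\sigma\omega/\sqrt N$ is a resolution.

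Define
$$d_0=N\ln(3+2D/\rho),$$
with $d_0=\infty$ if $D=\infty$ or no resolution is supplied. We write $Pf=\int f\,dP$ and $f_g(x)=f(g+x)$. The letters $C$ and $c$ denote positive absolute constants whose values may change.

### 2.2 Algorithm

VORL has two versions.

- The *empirical version* sets $d=d_0$. Its estimate $\hat P_j$ is the empirical distribution of the offsets in use.
- The *Gaussian version* sets $d=\min\{d_0,N^2\}$. Its estimate is the conditional expectation of that empirical distribution given the sample mean and covariance. This is the classical unbiased estimate of a Gaussian law (Ghurye and Olkin, 1969). Appendix A gives its explicit form.

In both cases $d\ge N$. If $d=d_0$, let $\varphi$ round each coordinate toward zero to a multiple of $\rho$. Otherwise let $\varphi$ be the identity. We call the points $\varphi(\Gamma(s,a))$ *anchors*. When $d=d_0$, there are at most $e^d$ anchors.

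Set
$$\Lambda=\ln\frac{C_1KdH}{\varepsilon\delta},\qquad b=\frac{C_0d\Lambda}{\lambda},$$
where first $C_0$ and then $C_1$ are chosen sufficiently large. Let $n_{\max}$ be the power of two in $[e^{4\Lambda},2e^{4\Lambda})$.

For pair $j$, the agent uses the first $n_j$ offsets observed. Here $n_j$ is the largest power of two exceeding neither the number observed nor $n_{\max}$, and $n_j=0$ if none has been observed. The vector $(n_j)_j$ is the *profile*. Each entry has at most $7\Lambda$ possible values.

For $f:\mathbb R^N\to[0,1]$, let $\Phi_j(f)=1$ if $n_j\le b$. Otherwise let
$$\Phi_j(f)=\min\left\{1,\ \hat P_jf+\lambda\operatorname{Var}_{\hat P_j}f+\frac b{n_j}+\omega\right\}.$$
The optimistic values are the solution of
$$Q(s,a)=r(s,a)+\gamma\,\Phi_j\big(U_{\varphi(\Gamma(s,a))}\big),\qquad U(s)=\max_aQ(s,a).\tag{2}$$

As in CORL, planning may be approximate. We assume a deterministic planner that returns a measurable $\tilde Q$ with $\|\tilde Q-Q\|_\infty\le\omega$.

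**Algorithm 1 (VORL)**

1. Start with the zero profile and compute $\tilde Q$.
2. In state $s$, take the first action $a$ maximizing $\tilde Q(s,a)$.
3. Observe $s'$ and record $s'-\Gamma(s,a)$ for the pair $(\mathrm{type}(s),a)$.
4. If the profile has changed, recompute $\tilde Q$. Return to step 2.

## 3. Learning Complexity

We state the performance criterion, prove the main theorem, and then discuss its consequences.

### 3.1 Preliminaries and Framework

Let $\mathbb E_t$ denote expectation given the history through $s_t$. The agent's value at time $t$ is
$$x_t=\mathbb E_t\sum_{i\ge0}\gamma^ir(s_{t+i},a_{t+i}).$$
Step $t$ is an *$\varepsilon$-mistake* if $V^*(s_t)-x_t>\eta$. The sample complexity of exploration is a high-probability bound on the number of mistakes along the whole infinite trajectory (Kakade, 2003).

We may draw an infinite i.i.d. sequence from each $P_j$ in advance, and let the $i$th use of pair $j$ consume its $i$th element. Equation 2 then defines a random function $U$ for every fixed profile, whether or not the agent ever reaches that profile.

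We repeatedly use the identity $\operatorname{Var}_Pf=\min_{y\in[0,1]}P(f-y)^2$ for $f$ with values in $[0,1]$. It shows that changing $P$ by $\omega$ in variational distance changes $\operatorname{Var}_Pf$, like $Pf$, by at most $\omega$.

### 3.2 Analysis

**Theorem 1** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2)$. Consider an MDP of the form (1) and a planner as in Section 2.2.*

*(a) Let the laws $P_j$ be arbitrary, with $D<\infty$ and a known resolution $\rho$. Put $d=N\ln(3+2D/\rho)$. With probability at least $1-\delta$, the number of $\varepsilon$-mistakes of empirical VORL is at most*
$$C\left(\frac{KdH^3}{\varepsilon^2}\Lambda^2+\frac{K(d+K)H^3}{\varepsilon}\Lambda^3\right).$$

*(b) Let the $P_j$ be nonsingular Gaussians with unknown means and covariances, and let $D\le\infty$. Put $d=\min\{d_0,N^2\}$. With probability at least $1-\delta$, the number of $\varepsilon$-mistakes of Gaussian VORL is at most*
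$$C\left(\frac{KdH^3}{\varepsilon^2}+\frac{KN^2H^2}{\varepsilon}\right)\Lambda^2.$$

**Proof** We write $U=V^*+W$. The function $V^*$ does not depend on the data, so its translates can be handled by a union bound over anchors. The remainder $W$ does depend on the data, but needs only a coarser estimate. After proving both estimates, we turn them into a one-step inequality and count mistakes.

We begin with the planning equation. Write it as $U=\mathcal TU$.

**Lemma 2** *The operator $\mathcal T$ is a monotone $\gamma$-contraction on measurable functions with values in $[0,1]$. In the empirical version, replacing one of the $n_j$ offsets of pair $j$ changes $U$ by at most $2H/n_j$ in supremum norm.*

**Proof** The derivative of $f\mapsto\hat Pf+\lambda\operatorname{Var}_{\hat P}f$ in direction $\psi$ is $\hat P[\psi(1+2\lambda(f-\hat Pf))]$. The weight multiplying $\psi$ is nonnegative and has mean one. Hence $\Phi_j$ is monotone and 1-Lipschitz, which proves the first claim.

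Replacing one offset changes the empirical mean and variance by at most $1/n_j$ each. It therefore changes $\mathcal T$ by at most $2/n_j$, and its fixed point by at most $2H/n_j$. ∎

The next three lemmas concern one law $P$ and its estimate $\hat P$ from $n>b$ samples.

**Lemma 3** *Fix $f:\mathbb R^N\to[0,1]$, $\theta\in(0,1]$ and $L>0$. For either estimate, with probability at least $1-2e^{-L}$,*
$$|\hat Pf-Pf|\le\theta\operatorname{Var}_Pf+\frac L{\theta n}.\tag{3}$$

**Proof** Since $e^y\le1+y+y^2$ for $|y|\le1$, the empirical estimate satisfies
$$\mathbb E\exp\big(\pm\theta n(\hat Pf-Pf)\big)\le\exp(n\theta^2\operatorname{Var}_Pf).$$
By conditional Jensen's inequality, so does the Gaussian estimate. Now apply Markov's inequality. ∎

The following two lemmas allow $f$ to depend on the sample. Their proofs are in Appendix A.

**Lemma 4** *Let $\hat P$ be empirical. Suppose $f:\mathbb R^N\to[0,1]$ depends on the sample, and changes by at most $2H/n$ in supremum norm when one sample point is replaced. For $L\ge2$, with probability at least $1-4e^{-L}$,*
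$$\hat Pf\le Pf+\frac1{16}\operatorname{Var}_Pf+\frac{CHL\ln(2n)}n.$$

**Lemma 5** *Let $P$ be a nonsingular Gaussian and $\hat P$ the Gaussian estimate. With probability at least $1-e^{-2\Lambda}$, Equation 3 holds with $L=CN(N+\Lambda)$ simultaneously for all $f:\mathbb R^N\to[0,1]$ and all $\theta\in(0,1]$.*

We now apply these estimates to the optimistic values. Put $\beta=CH(d+K)\Lambda^2$ in case (a) and $\beta=CN^2\Lambda$ in case (b). Let $B=2b+2\beta$. Then $B/\omega\le C\Lambda^2e^{3\Lambda}$, so taking $C_1$ large ensures $B/n_{\max}\le\omega$.

**Lemma 6** *With probability at least $1-\delta/2$, every profile has the following two properties. First, $W=U-V^*\ge0$. Second, for every pair $j$ with $n_j>b$ and every anchor $g$,*
$$\Phi_j(U_g)\le P_jU_g+4\lambda\operatorname{Var}_{P_j}V^*_g+\tfrac18\operatorname{Var}_{P_j}W_g+2\lambda P_jW_g+\frac B{n_j}+\omega.\tag{4}$$

**Proof** Drop the index $j$, and write $f=V_g^*$ and $\sigma^2=\operatorname{Var}_Pf$. We use (3), with $L_1=Cd\Lambda$, for two functions:

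- $f$, with $\theta=\lambda/4$;
- $(f-Pf)^2$, whose variance is at most $\sigma^2$, with $\theta=1/2$.

With probability at least $1-\delta/4$, these inequalities hold for all pairs, sample sizes and anchors. When $d=d_0$, this follows from Lemma 3 and a union bound over at most $7K\Lambda e^d$ cases. Otherwise $d=N^2$, and it follows from Lemma 5.

On this event, $|\hat Pf-Pf|\le\lambda\sigma^2/4+4L_1/(\lambda n)$ and
$$\frac{\sigma^2}2-\frac{2L_1}n-|\hat Pf-Pf|\ \le\ \operatorname{Var}_{\hat P}f\ \le\ \frac{3\sigma^2}2+\frac{2L_1}n.$$
Choose $C_0$ so that $b\ge10L_1/\lambda$. Substitution gives
$$\hat Pf+\lambda\operatorname{Var}_{\hat P}f+\frac bn\ge Pf,\qquad \hat Pf+2\lambda\operatorname{Var}_{\hat P}f\le Pf+4\lambda\sigma^2+\frac bn.\tag{5}$$

The term $\omega$ in $\Phi_j$ covers the shift from $\Gamma(s,a)$ to its anchor. The first inequality in (5) therefore gives $\mathcal TV^*\ge V^*$ for every profile. By Lemma 2, $U\ge V^*$.

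Next let $W^+=\max\{U-V^*,0\}$. With probability at least $1-\delta/4$, for all profiles, pairs with $n>b$ and anchors,
$$\hat PW^+_g\le PW^+_g+\tfrac1{16}\operatorname{Var}_PW^+_g+\beta/n.\tag{6}$$
In case (b), this is Lemma 5 with $\theta=1/16$. In case (a), fix the profile, pair and anchor, and condition on the sequences of all other pairs. Lemma 2 shows that $W_g^+$ satisfies the hypothesis of Lemma 4. Apply that lemma with $L=d+K\ln(7\Lambda)+2\Lambda$. A union bound over at most $(7\Lambda)^KKe^d$ cases gives (6), since $\ln(2n)\le C\Lambda$.

On both events $W^+=W$, and
$$\operatorname{Var}_{\hat P}U_g\le2\operatorname{Var}_{\hat P}f+2\hat PW_g.$$
Thus
$$\Phi_j(U_g)\le\hat Pf+2\lambda\operatorname{Var}_{\hat P}f+(1+2\lambda)\hat PW_g+b/n+\omega.$$
Equations 5 and 6 now give (4). ∎

We turn to the trajectory. Call time $t$ *good* if every profile used up to time $t$ has the two properties of Lemma 6. This is determined by the history.

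Let $j$ be the pair used at time $t$. Define a charge $c_t$, also determined by the history, by the first case that applies:
$$c_t=\begin{cases}1&\text{if this use of }j\text{ changes the profile},\\ \min\{1,B/n_j\}&\text{if }n_j<n_{\max},\\ 0&\text{otherwise.}\end{cases}$$
A pair is used at most $n$ times while $n_j=n$, for $1\le n<n_{\max}$. Hence, on every trajectory,
$$\sum_tc_t\le7K\Lambda(B+1).\tag{7}$$

With the $U$ in force at time $t$, put
$$u_t=U(s_t),\quad v_t=V^*(s_t),\quad w_t=u_t-v_t,\quad z_t=u_t-x_t,$$
$$F_t=z_t+\tfrac25w_t^2+16\lambda u_t^2.$$
At good times $0\le w_t\le z_t\le1$. Let $Y_t=\frac12\max\{F_t-104\lambda,0\}$ at good times, and let $Y_t=0$ otherwise. Then $Y_t\in[0,1]$. The squares in $F_t$ serve to cancel the variances in (4).

**Lemma 7** *For every $t$,* $\;Y_t\le\left(1-\frac1{2H}\right)\mathbb E_tY_{t+1}+c_t$.

**Proof** We may assume that $t$ is good and $c_t<1$. Then $n_j>b$, and time $t+1$ is good with the same $U$. Drop the time index, mark time $t+1$ by a prime, and condition all expectations and variances on the history at time $t$.

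The planner guarantees $u\le Q(s_t,a_t)+2\omega$. Apply (4) and move from the anchor back to $\Gamma(s_t,a_t)$, at a total cost of at most $2\omega$. Also use $B/n_j\le c+\omega$ and $\operatorname{Var}v'\le2\operatorname{Var}u'+2\operatorname{Var}w'$. The result is
$$u\le r+\gamma\mathbb Eu'+\kappa,\qquad \kappa=8\lambda\operatorname{Var}u'+\tfrac15\operatorname{Var}w'+2\lambda\mathbb Ew'+c+6\omega.$$
Since $x=r+\gamma\mathbb Ex'$ and $v\ge r+\gamma\mathbb Ev'$, we obtain
$$z\le\gamma\mathbb Ez'+\kappa,\qquad w\le\mathbb Ew'+\kappa,\qquad u\le\mathbb Eu'+1/H+\kappa.$$
Squaring is 2-Lipschitz on $[0,1]$, so the last two inequalities imply
$$\operatorname{Var}w'\le\mathbb Ew'^2-w^2+2\kappa,\qquad \operatorname{Var}u'\le\mathbb Eu'^2-u^2+2/H+2\kappa.$$

Insert these into the definition of $\kappa$. The coefficient of $\kappa$ on the right is $16\lambda+2/5\le1/2$. Therefore
$$\kappa\le16\lambda(\mathbb Eu'^2-u^2)+\tfrac25(\mathbb Ew'^2-w^2)+4\lambda\mathbb Ew'+2c+44\omega.$$
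Combining this with $z\le\gamma\mathbb Ez'+\kappa$ and $w'\le z'$ gives
$$F\le\mathbb EF'-(1/H-4\lambda)\mathbb Ez'+2c+44\omega.$$
Because $\varepsilon\le1$, we have $1/H-4\lambda\ge0.7/H$. Moreover, $F'\le1.4z'+16\lambda$. Hence
$$F\le\left(1-\frac1{2H}\right)\mathbb EF'+2c+\frac{52\lambda}H.$$
Subtract $104\lambda$ from both sides, take positive parts, and divide by two. ∎

**Lemma 8** *With probability at least $1-\delta/2$,* $\;\sum_tY_t\le4H\big(2\sum_tc_t+\ln(4/\delta)\big)$.

**Proof** Lemma 7 implies $\mathbb E_tY_{t+1}\ge Y_t+Y_t/(2H)-2c_t$. Since $1\le2-Y_t\le2$,
$$\mathbb E_t(2-Y_{t+1})\le(2-Y_t)\exp\big(-Y_t/(4H)+2c_t\big).$$
Thus $(2-Y_t)\exp\sum_{i<t}\big(Y_i/(4H)-2c_i\big)$ is a nonnegative supermartingale with initial value at most 2. By Ville's inequality, it never exceeds $4/\delta$, except with probability $\delta/2$. ∎

We can now finish the proof of Theorem 1. With probability at least $1-\delta$, the conclusions of Lemmas 6 and 8 both hold. Every time is then good, and every mistake has $F_t\ge v_t-x_t>160\lambda$, so $Y_t>28\lambda$. By (7), the number of mistakes is at most
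$$CHK\Lambda B/\lambda\le CK\Lambda BH^2/\varepsilon.$$
Substituting the two values of $B$ proves (a) and (b). ∎

### 3.3 Discussion

Part (b) applies to every instance of the theorem of Brunskill et al. (2009). With $D=\infty$ it gives $\tilde O(KN^2H^3/\varepsilon^2)$, without $B_\sigma$ or $\lambda_N$. That is the rate one would expect from counting parameters. The main content of Theorem 1 is that a bounded workspace lets the agent go below the parameter count, and dispense with parameters altogether.

Up to logarithms, the term $KdH^3/\varepsilon^2$ dominates in (a) whenever $K\varepsilon\le d$, and in (b) whenever $N^2\varepsilon\le dH$. In particular, for $K\le N$, part (a) gives $\tilde O(KNH^3/\varepsilon^2)$ at every $\varepsilon\le1$, with $\ln(D/\rho)$ counted among the logarithms. The laws allowed in (a) include all mixtures of narrow Gaussians centered on the $2^N$ corners of a cube. Estimating such mixtures in variational distance requires exponentially many samples.

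The boundary can be removed if the guarantee is needed only for a prescribed time.

**Corollary 9** *Let $s'=s+X$ on all of $\mathbb R^N$. Suppose a resolution $\rho$ and a bound $\mu\ge\max_j\mathbb E_{P_j}\|X\|_\infty$ are known. Given $T$, set*
$$D=\|s_0\|_\infty+\mu T/\delta+\mu H^2/\varepsilon.$$
*Under the remaining assumptions of Theorem 1, there is an agent whose number of $3\varepsilon$-mistakes in the first $T$ steps satisfies bound (a), with this $D$, with probability at least $1-2\delta$. For nonsingular Gaussian offsets, the same holds for bound (b).*

**Proof** Run VORL as if $\Gamma$ were projection onto $[-D,D]^N$, and act arbitrarily after leaving that cube. The true and projected worlds can be coupled to agree until the exit time $\tau$.

By Markov's inequality, with probability at least $1-\delta$, each of the first $T$ states is at distance at least $\mu H^2/\varepsilon$ from the outside of the cube. From such a state $s_t$, under any policy,
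$$\gamma^{\tau-t}\,\frac{\mu H^2}{\varepsilon}\le\sum_{i\ge0}\gamma^i\|X_{t+i}\|_\infty.$$
Thus $\mathbb E_t\gamma^{\tau-t}\le\eta$. The optimal values in the two worlds differ by at most $\eta$, as do the agent's values. Each $3\varepsilon$-mistake in the true world is therefore an $\varepsilon$-mistake in the projected world. ∎

These results concern experience only. In the empirical version, (2) reduces to a fixed-point equation in at most $Ke^d$ numbers. Value iteration supplies the required planner, but its running time is exponential in $N$, as is that of the grid planner used to analyze CORL.

## 4. A Lower Bound

A randomized agent can take a costly exploratory action with small probability without making a mistake. A lower bound must therefore prevent cheap exploration. It must also keep presenting decisions that the agent cannot safely ignore. We use a sequence of tolls for the first purpose and a random covering code for the second. Codes were used to create hard posterior distributions by Elder (2016).

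**Theorem 10** *There are absolute constants $C_3,c>0$ with the following property. Let $N\ge3$, $N_T\ge2$ and $\varepsilon\in(0,1]$, and let $1\le k\le N/3$ be an integer. Put $L=\lceil C_3\ln(N_TNH/\varepsilon)\rceil$ and assume $H\ge C_3L$.*

*There is a family of MDPs of the form (1), with two actions, $N_T$ types and nonsingular Gaussian offsets, whose members differ only in their offset laws. They share a resolution for which $d_0=O(kNL)$. Every agent, randomized or not, makes at least*
$$c\,\frac{K\,kN\,H^3}{\varepsilon^2L^2}$$
*$\varepsilon$-mistakes on some member with probability greater than $e^{-L}$.*

Taking $k=1$ shows that linear dependence on $N$ is necessary. Larger $k$ gives the range up to $N^2$.

**Proof** Let $m=\lfloor N/3\rfloor$, $p=km$ and $\nu=p+L$. For a constant $C_2$ fixed below, put
$$J=\left\lceil\frac{\nu}{(C_2L\eta)^2}\right\rceil,\quad \Delta=\sqrt{\nu/J},\quad h=L\lfloor H/L\rfloor,\quad n_0=Jh,\quad M=\left\lceil\frac{(N_T-1)Jh}2\right\rceil.$$
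With $C_3\ge C_2$, we have $C_2L\eta/2\le\Delta\le1$ and $H/2\le h\le H$. The number $M$ is at least the claimed bound. We construct the family, and suppose for contradiction that some agent makes $M$ or more mistakes with probability at most $e^{-L}$ on every member.

*Offsets and memory.* The two actions have the same offset law. Type 0 has a standard Gaussian offset. Type $i\ge1$ has offset $(\xi,y,\zeta)$, where $y=\Theta_i\xi+\xi'$ and the vectors $\xi\in\mathbb R^k$, $\xi'\in\mathbb R^m$, $\zeta\in\mathbb R^{N-k-m}$ are independent standard Gaussians. The unknown matrix $\Theta_i$ lies in $\mathcal B=[-e^L,e^L]^{m\times k}$. All covariance eigenvalues are at least $(1+\sqrt p\,e^L)^{-2}$, so there is a common resolution with $\ln(1/\rho)=O(L)$.

The map $\Gamma$ writes zeros in the first $k+m$ coordinates. In the remaining coordinates, of which there are at least $N/3$, it encodes a word of $O(pL)$ bits on a lattice of spacing $e^L$. This needs $\ln D=O(kL)$. Rounding the next state recovers the word, except with probability at most $e^{-2L}$. We call a failure a *misreading*. We may thus describe the world as a machine that reads its word and the latest $(\xi,y)$, selects a type, and then uses the action to set the reward and the next word.

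*Schedule.* The machine runs one phase for each type $i\ge1$, after which all rewards are zero. Unless specified otherwise, steps have type 0 and reward zero. Phase $i$ starts with $n_0$ steps of type $i$. It continues with rounds, each having four stages.

1. **Gates.** There are $L$ segments of $h/L$ steps. The agent passes a segment's gate by choosing action 1 at its last step. Let $q$ be the number of gates passed.
2. **Trial.** There are $h$ steps. If $q=L$, they have type $i$, and we say that a trial occurs.
3. **Payment.** There are $h$ steps, each with reward
$$R=\tfrac12-\tau q+\tfrac14\mathbf 1\{q=L\}\sin(\alpha Z),\qquad \tau=\frac{\alpha\Delta}{160L}.$$
Here $\alpha$ is a small absolute constant, and $Z$ is defined below.
4. **Rest.** There are $\lceil H\rceil L$ steps.

A phase ends after its $J$th round with a trial, or by *timeout* after $M+2L$ consecutive rounds without one.

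The total duration is at most some $T$ polynomial in $N_TNH/\varepsilon$, with degree independent of $C_3$, because $L\le H$. We call a quantity *negligible* if it is at most $T^Ce^{-cL}$, with constants independent of $C_3$. Choosing $C_3$ last makes each negligible quantity below smaller than any required inverse polynomial. The probability of any misreading is negligible. All events below are taken to include the absence of misreadings up to the time in question.

*Statistics.* Fix a phase and write $\Theta=\Theta_i$. Its *checkpoints* are the times at which it has just collected $n_0,n_0+h,\dots,n_0+(J-1)h$ samples. At a checkpoint, define
$$G=\sum\xi\xi^\top,\qquad \hat\Theta=\Big(\sum y\xi^\top\Big)G^{-1},\qquad \|\Psi\|_G^2=\operatorname{tr}(\Psi G\Psi^\top).$$
For any agent, the likelihood of the history, as a function of $\Theta$, is proportional to $\exp(-\frac12\|\Theta-\hat\Theta\|_G^2)$.

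The word holds the counters, the two sums, a copy of the sums frozen at the latest checkpoint, and an accumulator for $\alpha Z$ modulo $2\pi$. Each number has $O(L)$ bits. Let $\tilde G$ and $\tilde\Theta$ be the approximations obtained from the frozen copy.

A checkpoint is *regular* if:

- the spectrum of $G$ lies in $[n_0/2,3n_0]$;
- $\hat\Theta$ is at distance at least 4 from the complement of $\mathcal B$;
- $\tilde G$ and $\tilde\Theta$ are within $e^{-L}$ of $G$ and $\hat\Theta$ in Frobenius norm.

Give the $\Theta_i$ independent uniform priors on $\mathcal B$. All checkpoints reached are then regular, except with negligible probability. The first condition follows from Gaussian singular value concentration (Vershynin, 2018, Theorem 4.6.1), since $n_0\ge(k+L)h$. The second follows from the size of $\mathcal B$ and the fact that $\|\Theta-\hat\Theta\|_G^2\sim\chi_p^2$ at each fixed sample size. The third holds when the stored numbers have a sufficiently large constant multiple of $L$ bits.

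*The code.* At a regular checkpoint, consider the shell
$$\mathcal S=\{\Theta':\nu/4\le\|\Theta'-\tilde\Theta\|_{\tilde G}^2\le\nu\}\subset\mathcal B.$$
The formula for the volume of a ball and Stirling's formula give
$$\operatorname{vol}\mathcal S\ge\frac{(2\pi e)^{p/2}}{C\sqrt p}\,(\det G)^{-m/2}.\tag{8}$$
Assign the shell to class $\ell$ if $\operatorname{vol}\mathcal S/\operatorname{vol}\mathcal B\in(2^{-\ell-1},2^{-\ell}]$. The spectral bounds leave only $O(p)$ classes.

There are $e^{O(pL)}$ possible shells, since a shell is determined by the word. By a union bound, $C2^\ell pL$ uniform points of $\mathcal B$ meet every shell of class $\ell$ with positive probability. Fix such a set $\mathcal C_\ell$ for each class. For every shell, fix a *candidate* $\Theta^\circ\in\mathcal S\cap\mathcal C_\ell$. These choices are part of the known structure of the MDP. On all other words the machine may use any rule for $Z$.

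Let $\Psi=(\Theta^\circ-\tilde\Theta)/\|\Theta^\circ-\tilde\Theta\|_F$ and $\bar\Theta=(\Theta^\circ+\tilde\Theta)/2$. Summing over the next trial, set
$$Z=h^{-1/2}\sum\langle y-\bar\Theta\xi,\Psi\xi\rangle.$$
The definition of the shell gives $\Delta/4\le\sqrt h\|\Theta^\circ-\tilde\Theta\|_F\le2\Delta$. Also, $\mathbb EZ=\sqrt h\langle\Theta-\bar\Theta,\Psi\rangle$.

*Values.* Call a regular checkpoint *unfavorable* if
$$\sqrt h\|\Theta-\tilde\Theta\|_F\le3\Delta\qquad\text{and}\qquad\sqrt h\langle\Theta-\tilde\Theta,\Psi\rangle\le\Delta/16.$$
At a regular checkpoint, the posterior is a Gaussian centered at $\hat\Theta$, with covariance at most $2I/n_0$, conditioned on a set of mass at least $1/2$. Since $\Delta^2/h=\nu/n_0$, Gaussian tail bounds show that all checkpoints reached are unfavorable, except with negligible probability.

If $\Theta=\Theta^\circ$, then $\mathbb EZ\ge\Delta/8$. At an unfavorable checkpoint, $\mathbb EZ\le-\Delta/16$. Given the vectors $\xi$ of the trial, $Z$ is Gaussian, say with mean $\mu_Z$ and variance $\sigma_Z^2$. In both cases, Minkowski's inequality gives $\|\mu_Z\|_{L^3}\le C\Delta$ and $\|\sigma_Z^2\|_{L^2}\le C$. Hence
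$$|\mathbb E\sin(\alpha Z)-\alpha\mathbb EZ|=\left|\mathbb E\big[e^{-\alpha^2\sigma_Z^2/2}\sin(\alpha\mu_Z)-\alpha\mu_Z\big]\right|\le C\alpha^3\Delta.$$
Choose $\alpha$ small. Allowing for rounding, the expected sine is then at least $\alpha\Delta/20$ in the first case and at most zero in the second. In the first case, passing all gates pays at least $\tau$ more than any alternative. In the second, every additional gate lowers the expected payment by at least $\tau$.

Seen from any step of the gate stage, the payment stage has normalized discounted weight at least $\gamma^{2h}(1-\gamma^h)\ge1/50$. Later rounds and misreadings affect value comparisons by a negligible amount, which is less than $\eta$. Choose $C_2$ so that $\tau\ge400\eta$. Comparison with the policies that pass every gate, or no further gate, gives two facts.

- **(G1)** If $\Theta=\Theta^\circ$ and the first step of a round is not a mistake, the conditional probability that the round has no trial is at most $1/2$.
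- **(G2)** If the checkpoint is unfavorable and a step in a segment is not a mistake, the conditional probability of passing that segment's gate is at most $1/4$.

*Timeouts are unlikely.* Fix a phase and the matrices of all other phases. Let $E$ be the event that this phase times out after a regular checkpoint with a specified class $\ell$ and candidate $\Theta^\circ\in\mathcal C_\ell$.

Suppose the true matrix is $\Theta^\circ$. On $E$, either the agent makes $M$ mistakes, or at least $2L$ rounds after that checkpoint start without a mistake and have no trial. By our supposition, (G1), and a union bound over checkpoints,
$$\Pr\nolimits_{\Theta^\circ}(E)\le e^{-L}+J2^{-2L}\le2e^{-L}.$$

No sample of this type is collected between the checkpoint and the timeout. On $E$, the likelihood ratio of the prior mixture to the law under $\Theta^\circ$, for the history through the timeout, is therefore at most
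$$\frac{(2\pi)^{p/2}(\det G)^{-m/2}}{\operatorname{vol}\mathcal B}\exp\left(\tfrac12\|\Theta^\circ-\hat\Theta\|_G^2\right)\le C\sqrt p\,e^{L/2}2^{-\ell}.$$
Here we used (8) and $\|\Theta^\circ-\hat\Theta\|_G^2\le\nu+2$. Summing over classes and candidates bounds the prior probability of a timeout after a regular checkpoint by $Cp^{5/2}Le^{-L/2}$. This is negligible, also after summing over phases.

*Trials require mistakes.* Consider a round after an unfavorable checkpoint. Call a segment *cheap* if it contains a step that is not a mistake. Apply (G2) at the first such step of each successive cheap segment. The probability that the round has at least $L/2$ cheap segments and passes every gate is at most $4^{-L/2}$. Except with negligible probability, every trial is therefore preceded by more than $h/2$ mistakes in its own round.

With prior probability greater than $1/2$, all $(N_T-1)J$ trials occur and the agent makes at least $M$ mistakes. The same then holds for some fixed member of the family, which contradicts our supposition. ∎

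## 5. Conclusion and Future Work

In a bounded workspace with a known resolution, sharing offsets among states of one type is enough for efficient exploration. No parametric form is required, and the experience needed is nearly linear in the dimension.

Several questions remain. We do not know whether the $K^2$ term in Theorem 1(a) is necessary; it comes from the union bound over profiles. For $\varepsilon>1$ one can run VORL at accuracy 1, but we claim no optimality there. Theorem 10 uses a general nominal motion and an inverse-polynomial failure probability, so it does not settle the case $\Gamma(s,a)=s$ or the case of constant $\delta$. The computational cost of planning, raised by Brunskill et al. (2009), is also not addressed here.

## Appendix A.

We use the following result.

**Lemma 11 (Bousquet et al., 2020, Theorem 4, with $M=0$)** *Let $X_1,\dots,X_n$ be independent. Suppose that each function $\psi_i$ of these variables satisfies $\mathbb E[\psi_i\mid X_i]=0$ and $\mathbb E[\psi_i\mid(X_l)_{l\ne i}]=0$. Suppose also that $\psi_i$ changes by at most $a$ when one variable other than $X_i$ is replaced. Then, for $q\ge2$,*
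$$\Big\|\sum_i\psi_i\Big\|_{L^q}\le12\sqrt2\,qna\lceil\log_2n\rceil.$$

**Proof of Lemma 4** Define, pointwise in their argument, $\bar f=\mathbb Ef$ and $f^{(i)}=\mathbb E[f\mid(X_l)_{l\ne i}]$. Put
$$\psi_i=(f^{(i)}-\bar f)(X_i)-P(f^{(i)}-\bar f).$$
The function $f^{(i)}$ is independent of $X_i$ and has expectation $\bar f$. Both conditional expectations in Lemma 11 therefore vanish, and its difference condition holds with $a=4H/n$. Since $\|f-f^{(i)}\|_\infty\le2H/n$, we obtain
$$\|(\hat P-P)(f-\bar f)\|_{L^q}\le CHq\ln(2n)/n.$$

For each fixed $x$, the bounded differences inequality gives $\|f(x)-\bar f(x)\|_{L^{2q}}\le CH\sqrt{q/n}$. By Minkowski's integral inequality,
$$\|P(f-\bar f)^2\|_{L^q}\le CH^2q/n.$$

Take $q=L$ and apply Markov's inequality to both moment bounds. Also apply Lemma 3 to the fixed function $\bar f$ with $\theta=1/(32H)$. With probability at least $1-4e^{-L}$,
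$$(\hat P-P)f\le\frac{\operatorname{Var}_P\bar f}{32H}+\frac{CHL\ln(2n)}n,\qquad \operatorname{Var}_P\bar f\le2\operatorname{Var}_Pf+\frac{CH^2L}n.$$
These two inequalities give the claim. ∎

**Proof of Lemma 5** Let $\bar X$ and $\hat\Sigma$ be the sample mean and covariance, the latter with divisor $n$. Conditional on them, the centered and whitened data matrix is, up to the factor $\sqrt n$, a uniform orthonormal $N$-frame orthogonal to the all-ones vector. Thus $\hat P$ is the law of
$$\bar X+\hat\Sigma^{1/2}u,$$
where $u$ consists of the first $N$ coordinates of a uniform point on the sphere of radius $\sqrt{n-1}$ in $\mathbb R^{n-1}$. In particular, $\hat P$ does not involve the unknown parameters.

Write $\operatorname{Hel}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This is at most both the $L^1$ distance and the Kullback–Leibler divergence. Diaconis and Freedman (1987) show that, for $N\le n-5$, the law of $u$ is within $L^1$ distance $2(N+3)/(n-N-4)$ of a standard Gaussian. Hence
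$$\operatorname{Hel}^2\big(\hat P,\mathcal N(\bar X,\hat\Sigma)\big)\le CN/n.$$

By affine invariance, we may assume $P=\mathcal N(0,I)$. Since $n>b$, Gaussian concentration (Vershynin, 2018, Theorem 4.6.1) gives, with probability at least $1-e^{-2\Lambda}$,
$$\|\bar X\|_2^2\le C(N+\Lambda)/n,\qquad \|\hat\Sigma-I\|_{\rm op}\le C\sqrt{(N+\Lambda)/n}\le1/2.$$
On this event,
$$\mathrm{KL}\big(\mathcal N(\bar X,\hat\Sigma)\,\|\,P\big)=\tfrac12\big(\|\bar X\|_2^2+\operatorname{tr}\hat\Sigma-N-\ln\det\hat\Sigma\big)\le CN(N+\Lambda)/n.$$
The triangle inequality yields $\operatorname{Hel}^2(\hat P,P)\le CN(N+\Lambda)/n$.

Finally, let $p$ and $\hat p$ be the two densities. Integrate the identity
$$\hat p-p=2\sqrt p\,(\sqrt{\hat p}-\sqrt p)+(\sqrt{\hat p}-\sqrt p)^2$$
against $f-Pf$. By Cauchy–Schwarz, for all $f$ and $\theta$ in the statement,
$$|\hat Pf-Pf|\le2\sqrt{\operatorname{Var}_Pf}\,\operatorname{Hel}(\hat P,P)+\operatorname{Hel}^2(\hat P,P)\le\theta\operatorname{Var}_Pf+\frac{2\operatorname{Hel}^2(\hat P,P)}\theta.\qquad∎$$
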